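\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bA}{\mathbf{A}}\newcommand{\cH}{\mathcal{H}}

\title{Sequential Suppression of Transmission: A Polynomial-Time Approximation Scheme with Expected Budgets and $\eps$ Extra Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

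\begin{document}
\maketitle

\begin{abstract}
Viral suppression stops onward HIV transmission, but agencies can support only some of the people who need it, and they must revise their choices as new infections appear. Kangaslahti et al.\ formalized one round of this problem and left the sequential version open. We study a sequential model in which treatment suppresses an infected person for one round, the network changes at random according to a given simulator, and budgets hold in expectation. We show that this control problem is exactly a covering linear program over histories. We then give \texttt{START}, a policy with at most $\OPT+\zeta$ expected new infections, where $\OPT$ is the optimum over \emph{all adaptive policies}. In each round its expected number of treatments exceeds the budget by at most $\eps(|\bP|+\OPT)$, where $\bP$ is the initially infected set. For fixed $\eps$, its running time is polynomial in the population size, the number of rounds and $1/\zeta$. The guarantee holds on every network and accommodates fairness constraints. Our main tool is an approximation scheme for multistage stochastic covering programs with constraints of bounded size that is polynomial in the number of stages. Assuming the Small Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no comparable guarantee exists for budgets that must hold with certainty.
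\end{abstract}

\section{Introduction}

Treating a person who has HIV also protects their partners \cite{Coh11}. When intensive support is scarce, the choice of whom to support therefore affects how far the virus spreads. Kangaslahti, Choo, Tambe, van Heerden and Johnson \cite{KCT26} modeled this choice as Minimizing Infection via Node Treatment (\texttt{MINT}). An agency selects $k$ members of the positive set $\bP$ once, and the remaining positives start a cascade. They gave a $2\sqrt{|\bP|}$-approximation, up to additive error, and named two directions for future work. The first is sequential intervention under Susceptible--Infected (SI) dynamics, with evolving budgets and networks. The second is fairness.

The sequential problem is the one that a treatment program faces. The people infected in one round become candidates for support in the next, so the right decision today depends on how the agency will respond later. This gives a Markov decision process with $2^n$ states for a population of $n$. Sampling its scenario tree takes time exponential in the number of rounds $T$. To our knowledge, no polynomial-time policy was known to come close to the optimal adaptive one on general networks.

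In this work we give such a policy and handle fairness at the same time. We assume that support lasts one round and can be renewed, that infections are observed after each round, and that budgets constrain the expected number of treatments.

\textbf{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{An exact convex formulation.} The optimal cost-to-go is submodular in the infected set (Proposition~\ref{prop:sub}). A linear program over histories has no integrality gap, and it can be rounded online (Theorem~\ref{thm:exact}).
\item \textbf{Matching the optimal adaptive policy.} For fixed $\eps$, on any network and any horizon, \texttt{START} runs in polynomial time and has at most $\OPT+\zeta$ expected new infections. It uses at most $\eps(|\bP|+\OPT)$ additional expected treatments per round. It also meets any feasible list of caps on the expected infections of groups or individuals, up to $\zeta$ (Theorem~\ref{thm:main}).
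\item \textbf{Covering with many stages.} Multistage stochastic covering programs with constraints of bounded size and polynomially bounded cost ratios can be solved within a factor $1+\eps$, up to inverse-polynomial additive error and failure probability. For fixed $\eps$ the time is polynomial in the number of stages and of constraints per scenario. A variable may lie in any number of constraints (Theorem~\ref{thm:cover}).
\item \textbf{The role of the relaxations.} When transmission chains are short, factors of $1+\eps$ replace the additional coverage (Corollary~\ref{cor:short}). When the population consists of many small independent communities, the enlarged budgets hold with high probability (Corollary~\ref{cor:comm}). In general, under the complexity assumptions above, budgets that hold with certainty make the problem inapproximable even with the additional coverage (Proposition~\ref{prop:hard}).
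\end{enumerate}

\section{Preliminaries and Related Work}

\textbf{Notation.} Sets of people and items are boldface and graphs are calligraphic. We write $a^+=\max\{a,0\}$ and $x(\gamma)=\sum_{j\in\gamma}x_j$. Arithmetic, and sampling a uniform or exponential variable, take unit time.

\textbf{Concentration and regret bounds.} We use two standard inequalities \cite{BLM13}. By Hoeffding's, the average of $K$ independent $[0,1]$ variables is more than $\xi$ from its mean with probability at most $2e^{-2K\xi^2}$. By Bernstein's, a sum of independent $[0,n_0]$ variables with mean $\mu$ exceeds $\mu+a$ with probability at most $\exp(-a^2/(2n_0\mu+2n_0a/3))$. We also use exponential weights, in the manner of \cite{PST95}.

\begin{theorem}[{\cite[Theorem 2.2]{CL06}}]\label{thm:hedge}
Let $\hat U^1,\dots,\hat U^D\in[0,\Lambda]^m$ be revealed one at a time by an adaptive adversary. The exponential weights rule picks a probability vector $\omega^d$ before seeing $\hat U^d$, and ensures
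\[
\max_a\frac1D\sum_d\hat U^d_a\le\frac1D\sum_d\langle\omega^d,\hat U^d\rangle+\Lambda\sqrt{\frac{\ln m}{2D}}.
\]
\end{theorem}

\textbf{One-shot interventions.} For a fixed realization, \texttt{MINT} is equivalent to Minimum-$k$-Union \cite{KCT26}. The best known ratio for that problem with $m$ sets is $m^{1/4+\eps}$ \cite{CDM17}. Hayrapetyan et al.\ \cite{HKPS05} used random thresholds to obtain bicriteria approximations for deterministic containment. Babay et al.\ \cite{BDS22} gave bicriteria algorithms for non-adaptive interventions in classes of stochastic networks. Our rounding is an online form of threshold rounding. We combine it with a smooth version of Baker's layering \cite{Bak94}, applied to generations of the epidemic.

\textbf{Sequential epidemic control.} Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT14} bound the extinction time of a curing policy for recurrent diseases in terms of cutwidth. Watkins and Pappas \cite{WP18} compute a rollout policy by submodular minimization, and Ou et al.\ \cite{OCJT21} use reinforcement learning. These works concern different models and do not give approximation schemes. Imposing budgets in expectation follows Whittle's treatment of restless bandits \cite{Whi88}.

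\textbf{Multistage stochastic programming.} Swamy and Shmoys \cite{SS12} solve multistage covering programs from a simulator, and Byrka and Srinivasan \cite{BS18} round the solutions. The running time is exponential in the number of stages. Chen and Goldberg \cite{CG18} removed this dependence for optimal stopping with additive error. Cetin, Chen and Goldberg \cite{CCG25} removed it for normalized packing programs with sparse columns, with additive error $\eps T$. They also discuss independent work of Zhang and Jaillet on convex programs.

We borrow from these works the idea of evaluating a few iterations of an algorithm by nested simulation. Each level of nesting multiplies the running time, so only constantly many levels are affordable. In our program one variable can lie in polynomially many constraints, and its benefit can exceed its cost by a polynomial factor. The standard bounds for gradient methods then require a growing number of levels. We replace the gradient step by a stronger one.

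\textbf{Local computation.} Nguyen and Onak \cite{NO08} simulate random greedy matching locally. Yoshida, Yamamoto and Ito \cite{YYI12} proved that examining neighbors in increasing rank and stopping early takes polynomial time on average. Our Algorithm~\ref{alg:free} is a continuous-time version of their procedure on a scenario tree. We analyze it directly, through a monotone quantity.

\section{Formalizing Sequential Interventions}\label{sec:model}

Proofs omitted from this and later sections appear in Appendix~\ref{app}. A \emph{simulable process} is a finite-valued random sequence of histories $h_1,h_2,\dots$, each determining the earlier ones, together with a simulator. The simulator samples $h_1$, or $h_{t+1}$ given $h_t$, in time $\tau$. We call the last history the \emph{scenario}.

\begin{definition}[Sequential \texttt{MINT}]\label{def:model}
A population $\bV$ of size $n$ is split into a nonempty positive set $\bP$ and a negative set $\bN$. A simulable process $h_1,\dots,h_{T+1}$, unaffected by treatment, describes the environment. The history $h_{t+1}$ determines the directed graph $\cH_t$ of edges that are live in round $t$. No edge enters $\bP$.

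Let $\bI_1=\bP$. In round $t$, a \emph{policy} chooses a set $\bS_t\subseteq\bI_t$ to treat, using $h_t$ and private randomness. Then
\[
\bI_{t+1}=\bI_t\cup\{u:(v,u)\in\cH_t\text{ for some }v\in\bI_t\setminus\bS_t\}.
\]
We are given budgets $k_1,\dots,k_T\in[0,n]$ and $g\ge0$ groups $\bN_1,\dots,\bN_g\subseteq\bN$ with caps $b_1,\dots,b_g\in[0,n]$. Put $\bN_0=\bN$ and $F_i(\pi)=\E|\bI_{T+1}\cap\bN_i|$. A policy $\pi$ is \emph{feasible} if $\E|\bS_t|\le k_t$ for all $t$ and $F_i(\pi)\le b_i$ for all $i\ge1$. We assume that a feasible policy exists, and let $\OPT$ be the least value of $F_0$ over feasible policies.
\end{definition}

Groups may overlap and may be single people. With $T=1$ and $\cH_1$ the reachability relation of an independent cascade, we recover \texttt{MINT} with its budget taken in expectation.

In the \emph{SI model}, $h_t$ includes the current contact network. Each of its edges $(v,u)$ is live independently with probability $w_t(v,u)$, and the network evolves independently of these coin flips. Here the agency needs to observe only the networks and the infected sets. After each round it can sample $\cH_t$ conditionally on what it saw. The edges from $\bI_t\setminus\bS_t$ to a still negative person are dead, those to a newly positive person are conditioned to include a live one, and all others are drawn afresh. A run on these imputed graphs has the same law as a run on the true ones.

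We first note that the submodularity found in \cite{KCT26} survives the whole dynamic program. Replace the budgets by prices $c_t\ge0$, and write $\cH_t(\bU)$ for the out-neighbors of $\bU$. The optimal cost-to-go is given by $C_{T+1}(\bI)=|\bI\cap\bN|$ and
\[
C_t(\bI)=\min_{\bU\subseteq\bI}\Big\{c_t(|\bI|-|\bU|)+\E\big[C_{t+1}(\bI\cup\cH_t(\bU))\mid h_t\big]\Big\}.
\]

\begin{proposition}\label{prop:sub}
For every $t$ and $h_t$, the function $C_t$ is nondecreasing and submodular.
\end{proposition}
\begin{proof}
We use backward induction and the lattice argument of Topkis \cite{Top78}. Let $\bU,\bU'$ be minimizers for $\bI,\bI'$, with successor states $\bA,\bA'$. If $\bI\subseteq\bI'$, then choosing $\bU'\cap\bI$ at $\bI$ shows $C_t(\bI)\le C_t(\bI')$. In general, choose $\bU\cup\bU'$ at $\bI\cup\bI'$ and $\bU\cap\bU'$ at $\bI\cap\bI'$. The total treatment cost is unchanged. The successors are $\bA\cup\bA'$ and a subset of $\bA\cap\bA'$, so the induction hypothesis gives submodularity.
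\end{proof}

This suggests that the problem is convex, and we now make that explicit. A \emph{chain} to $u\in\bN$ is a sequence of \emph{links} $(v_1,t_1),\dots,(v_\ell,t_\ell)$ with $v_1\in\bP$, $t_1<\dots<t_\ell$ and $(v_i,v_{i+1})\in\cH_{t_i}$, where $v_{\ell+1}=u$. A \emph{plan} $x$ consists of numbers $x_t(v)\in[0,1]$, each determined by $h_t$ and private randomness. The \emph{exposure} of $u\in\bN$ is
\[
z^L_x(u)=\max\Big\{\Big(1-\sum_i x_{t_i}(v_i)\Big)^+:\text{ chains to $u$ with at most $L$ links}\Big\}.
\]
The maximum of an empty set is $0$, and we set $z^L_x=1$ on $\bP$. Every policy defines the plan $x_t(v)=\mathbf 1[v\in\bS_t]$. A chain with no treated link infects its endpoint, so this plan satisfies
\begin{equation}\label{eq:relax}
z^L_x(u)\le\mathbf 1[u\in\bI_{T+1}]\qquad\text{for every }L.
\end{equation}

Conversely, a plan can be rounded to a policy. Fix a \emph{decay} $\kappa\in[0,1)$, let $\rho_1$ be the indicator of $\bP$, and define
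\begin{equation}\label{eq:levels}
y_t(v)=(1-\kappa)\rho_t(v)-x_t(v),\qquad
\rho_{t+1}(u)=\max\Big\{\rho_t(u),\max_{(v,u)\in\cH_t}y_t(v)\Big\}.
\end{equation}
Draw one threshold $\theta$ uniformly from $(\kappa,1]$, and in round $t$ treat $\bS_t=\{v\in\bI_t:y_t(v)<\theta\}$. This is a policy, because $y_t$ uses only information available in round $t$.

\begin{lemma}\label{lem:round}
Suppose that $\kappa>0$ and $L\ge\kappa^{-1}\ln(1/\kappa)$, or that $\kappa=0$ and $L=T$. Then for all $u,v,t$,
\[
\Pr[u\in\bI_{T+1}]\le\E z^L_x(u),\qquad
\Pr[v\in\bS_t]\le\frac{\E x_t(v)+\kappa\,\E z^L_x(v)}{1-\kappa}.
\]
\end{lemma}
\begin{proof}
Condition on everything except $\theta$. We have $\bI_t=\{v:\rho_t(v)\ge\theta\}$ by induction. Indeed $y_t\le\rho_t$, so the untreated positives are exactly those with $y_t(v)\ge\theta$.

Next we claim that $\rho_t(u)>\kappa$ implies $\rho_t(u)\le z^L_x(u)$. This is clear on $\bP$. For $u\in\bN$, a positive value $\rho_t(u)$ equals $y_{t'}(v)$ for some $t'<t$ and $(v,u)\in\cH_{t'}$. Then $\rho_{t'}(v)>0$, and $\rho_t(u)$ is at most both $(1-\kappa)\rho_{t'}(v)$ and $\rho_{t'}(v)-x_{t'}(v)$. Repeating this step until we reach $\bP$ gives a chain to $u$, with $\ell$ links, such that
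\[
\rho_t(u)\le(1-\kappa)^\ell\qquad\text{and}\qquad\rho_t(u)\le1-\sum_ix_{t_i}(v_i).
\]
For $\kappa>0$ the first bound forces $\ell\le L$, and for $\kappa=0$ this is automatic. The second bound then proves the claim.

Consequently $\Pr_\theta[u\in\bI_{T+1}]=(\rho_{T+1}(u)-\kappa)^+/(1-\kappa)\le z^L_x(u)$. Also, $v\in\bS_t$ exactly when $y_t(v)<\theta\le\rho_t(v)$. This is impossible if $\rho_t(v)\le\kappa$. Otherwise it has probability at most $(x_t(v)+\kappa\rho_t(v))/(1-\kappa)$, and the claim applies.
\end{proof}

Combining \eqref{eq:relax} with the case $\kappa=0$ gives the following.

\begin{theorem}\label{thm:exact}
$\OPT$ equals the minimum of $\E z^T_x(\bN)$ over plans $x$ such that $\E x_t(\bV)\le k_t$ for all $t$ and $\E z^T_x(\bN_i)\le b_i$ for all $i\ge1$.
\end{theorem}

Exposures are maxima of affine functions of $x$, so this is a linear program. It matters that we treat \emph{positive} people. The rounding acts on a person only after their infection is known, whereas protecting a negative person requires a commitment before the live edges are revealed.

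\section{Sequential Treatment via Adaptive Rounding of Thresholds (\texttt{START})}

The program in Theorem~\ref{thm:exact} has variables for each of exponentially many histories, and exponentially many chains in each scenario. A small decay removes the second difficulty, since Lemma~\ref{lem:round} then lets us ignore all long chains. To handle the first, we compute variables only along the history that actually occurs.

\begin{algorithm}[ht]
\caption{\texttt{START}}\label{alg:start}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An instance of Sequential \texttt{MINT}, and $\eps,\zeta,\delta\in(0,1)$
\State Set $\kappa=\eps/30$, $\sigma=\min\{\kappa,\zeta/2\}$ and $L=\lceil\kappa^{-1}\ln(1/\kappa)\rceil$
\State Construct a plan $x$ by Lemma~\ref{lem:plan} with $\alpha=\kappa$
\State With probability $7\kappa$, treat $\bP$ in every round and skip the steps below
\State Draw $\theta$ uniformly from $(\kappa,1]$
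\For{$t=1,\dots,T$}
\State Evaluate $x_t$ on the observed history, and compute $y_t$ from \eqref{eq:levels}
\State Treat $\bS_t=\{v\in\bI_t:y_t(v)<\theta\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance of Sequential \texttt{MINT}, with probability at least $1-\delta$ over the construction in line 2, the policy $\pi$ of Algorithm~\ref{alg:start} satisfies
\[
F_0(\pi)\le\OPT+\zeta,\qquad F_i(\pi)\le b_i+\zeta\ \ (i\ge1),\qquad \E|\bS_t|\le k_t+\eps(|\bP|+\OPT)\ \ (t\le T).
\]
Constructing and running the policy takes time
\[
\tau\cdot\log(2/\delta)\cdot\big(2nT(g+1)/(\eps\zeta)\big)^{O(\eps^{-5}\log^3(2/\eps))}.
\]
\end{theorem}

The quantity $|\bP|+\OPT$ is the expected final number of positives under the optimal policy. So the theorem asks for $\eps$ more coverage of that population. If $k_t$ is a constant fraction of it, the budget grows by a factor $1+O(\eps)$. Theorem~\ref{thm:main} follows from Lemma~\ref{lem:round} and the next lemma.

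\begin{lemma}\label{lem:plan}
Let $L\ge1$ and $0<\sigma\le\alpha\le1/30$. There is an algorithm that, with probability at least $1-\delta$, finds a number $b_0\le\OPT+\sigma$ and a plan $x$ such that, for all $t\le T$ and $0\le i\le g$,
\[
\E x_t(\bV)\le(1+7\alpha)\big(\min\{k_t,|\bP|+b_0\}+\sigma\big),\qquad
\E z^L_x(\bN_i)\le(1+7\alpha)(b_i+\sigma).
\]
Constructing and evaluating $x$ takes time $\tau\log(2/\delta)\,(nT(g+1)/\sigma)^{O(L^3/\alpha^2)}$.
\end{lemma}

Exponential weights reduces this lemma to the following problem, which has a single linear objective.

\begin{definition}[Multistage covering program]
We are given a simulable process with $T$ stages and a set $\bJ$ of items. Item $j$ has a stage $t(j)$ and a cost $c_j\in[1,\lambda]$. The scenario determines a list $\Gamma$ of at most $M$ \emph{constraints}, computable in time $\tau$. Each constraint is a nonempty subset of $\bJ$ of size at most $r$. A \emph{solution} consists of values $x_j\in[0,1]$, each determined by $h_{t(j)}$ and private randomness. It \emph{covers} if $x(\gamma)\ge1$ for all $\gamma\in\Gamma$. We let $\OPT_{\rm cov}$ be the least expected cost $\E\sum_jc_jx_j$ of a solution that covers almost surely.
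\end{definition}

\begin{theorem}\label{thm:cover}
For $\eps,\zeta\in(0,1)$, there is a solution that covers with probability at least $1-\zeta$ and has expected cost at most $(1+\eps)\OPT_{\rm cov}+\zeta$. It can be evaluated stage by stage in time $\tau\cdot(2M|\bJ|T\lambda/(\eps\zeta))^{O(r^2/\eps^2)}$.
\end{theorem}

The key step is to compute a nearly maximal solution of the dual packing program using just one level of simulation. Think of item $j$ as a resource of capacity $c_j$, of which a fraction $f_j$ is still free. Each constraint $\gamma$ consumes all of its items at rate $\prod_{j\in\gamma}f_j$, and capacity is charged in conditional expectation given $h_{t(j)}$. This is an exponentially large system of differential equations. Algorithm~\ref{alg:free} samples from its solution exactly.

\begin{algorithm}[ht]
\caption{$\textsc{Free}(\bA,h,s)$, for $\bA\subseteq\bJ$ with $|\bA|\le r$, a scenario $h$, and $s\ge0$}\label{alg:free}
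\begin{algorithmic}[1]
\State Give each $j\in\bA$ an independent Poisson process of rate $M/c_j$ on $[0,s]$, generated lazily
\For{each point $s'$ of these processes in increasing order, with owner $j$}
\State Simulate a fresh scenario $h'$ that agrees with $h$ through stage $t(j)$
\State Draw $i\in\{1,\dots,M\}$ uniformly
\If{$\Gamma(h')$ has an $i$th constraint $\gamma$, and $j\in\gamma$}
\If{$\textsc{Free}(\gamma\setminus\{j\},h',s')$} \Return false \EndIf
\EndIf
\EndFor
\State \Return true
\end{algorithmic}
\end{algorithm}

Let $f_\bA(s)$ be the probability that the call returns true. Let $Q_\bA(s)$ be the expected number of points it processes, counting all recursive calls. Both are functions of $h$. For a single item we write $f_j$ and $Q_j$, which depend only on $h_{t(j)}$. We write $\E_j$ for expectation conditional on $h_{t(j)}$.

\begin{lemma}\label{lem:free}
Fix $s_0>0$, and put $\mu_j=1-f_j(s_0)$ and $\phi_\gamma=\int_0^{s_0}f_\gamma(s)\,ds$.
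\begin{enumerate}[label=(\alph*)]
\item For every item $j$, we have $c_j\mu_j=\E_j\sum_{\gamma\ni j}\phi_\gamma$.
\item With probability at least $1-2\lambda|\bJ|/s_0$, every $\gamma\in\Gamma$ has $\mu(\gamma)\ge1/2$.
\item The expected work satisfies $\sum_j\E Q_j(s_0)\le s_0M|\bJ|+(s_0rM)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Even without early stopping, the expected number of points at recursion depth $d$ is at most $(rMs)^d/d!$. So the procedure terminates almost surely, and $Q_\bA(s)\le e^{rMs}$.

Call a point \emph{successful} if processing it would return false. Points use independent randomness, so the successful points of $j$ form a Poisson process with intensity
\[
a_j(s)=\frac1{c_j}\E_j\sum_{\gamma\ni j}f_{\gamma\setminus\{j\}}(s).
\]
Hence $f_\bA(s)=\exp\big(-\sum_{j\in\bA}\int_0^sa_j\big)$. In particular $f_\bA=\prod_{j\in\bA}f_j$ and $f_j'=-a_jf_j$.

A point at $s$ is processed exactly when no earlier point is successful. The Mecke formula for Poisson processes \cite[Theorem 4.1]{LP17} therefore gives
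\[
Q_\bA(s)=\int_0^sf_\bA\sum_{j\in\bA}q_j,\qquad\text{where}\qquad
q_j(s)=\frac1{c_j}\Big(M+\E_j\sum_{\gamma\ni j}Q_{\gamma\setminus\{j\}}(s)\Big).
\]
All expectations over scenarios are finite sums. These integral equations thus show that $f_\bA$, $Q_\bA$ and $q_j$ are continuously differentiable.

\textbf{(a)} Since $f_j$ is determined by $h_{t(j)}$, we have $-c_jf_j'=c_ja_jf_j=\E_j\sum_{\gamma\ni j}f_\gamma$. Integrating gives the claim.

\textbf{(b)} Each $f_\gamma$ is nonincreasing and each constraint is nonempty. By (a),
\[
s_0\,\E\sum_\gamma f_\gamma(s_0)\le\E\sum_\gamma\phi_\gamma\le\sum_jc_j\E\mu_j\le\lambda|\bJ|.
\]
By Markov's inequality, all $f_\gamma(s_0)$ are at most $1/2$ with the stated probability. On that event, $\mu(\gamma)\ge1-\prod_{j\in\gamma}(1-\mu_j)\ge1/2$.

\textbf{(c)} Let $Y_j$ be any variables determined by $h_{t(j)}$. The formulas for $a_j$ and $q_j$ give two identities:
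\begin{align}
\E\sum_\gamma f_\gamma\sum_{j\in\gamma}Y_j&=\E\sum_jc_ja_jf_jY_j,\label{eq:id1}\\
\E\sum_jc_jf_jq_j'Y_j&=\E\sum_\gamma f_\gamma\sum_{\substack{i,j\in\gamma\\i\ne j}}Y_jq_i.\label{eq:id2}
\end{align}
Define $\Theta(s)=\E\sum_\gamma f_\gamma\sum_{j\in\gamma}q_j$. Differentiate it, apply \eqref{eq:id1} with $Y_j=q_j'$, and then apply \eqref{eq:id2} with $Y_j=a_j$. This yields
\[
\Theta'=-\E\sum_\gamma f_\gamma\sum_{i,j\in\gamma}a_jq_i+\E\sum_\gamma f_\gamma\sum_{\substack{i,j\in\gamma\\i\ne j}}a_jq_i
=-\E\sum_\gamma f_\gamma\sum_{j\in\gamma}a_jq_j\le0.
\]
Thus $\Theta(s)\le\Theta(0)\le rM^2$.

Now define $\Psi(s)=\E\sum_jc_jf_jq_j$, so that $\Psi(0)=M|\bJ|$. Using $f_j'\le0$ and \eqref{eq:id2} with $Y_j=1$, we get $\Psi'\le(r-1)\Theta\le r^2M^2$. Finally,
\[
\sum_j\E Q_j(s_0)\le\sum_jc_j\E Q_j(s_0)=\int_0^{s_0}\Psi\le s_0M|\bJ|+(s_0rM)^2.\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:cover}, we treat $x$ as a vector of prices. We pack the constraints that $x$ violates, raise the prices of heavily used items, and lower the others. Part (a) keeps every load bounded, however many constraints share an item. As a result, $O(r^2/\eps^2)$ price updates suffice.

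\section{Extensions and Limits}

We now examine the two relaxations in Theorem~\ref{thm:main}.

\textbf{Short chains.} The additional coverage pays for cutting off long chains. If such chains are rare, we can round without decay.

\begin{corollary}\label{cor:short}
Suppose that a chain with more than $L$ links exists with probability at most $\zeta/(2n)$. Then in time $\tau\log(2/\delta)(2nT(g+1)/(\eps\zeta))^{O(L^3/\eps^2)}$ we can, with probability at least $1-\delta$, construct and run a policy with
\[
F_0\le(1+\eps)\OPT+\zeta,\qquad F_i\le(1+\eps)b_i+\zeta,\qquad\E|\bS_t|\le(1+\eps)k_t+\zeta.
\]
In the SI model with $\sum_uw_t(v,u)\le\beta$ for all $v$ and $t$, one may take $L=O(\beta T+\log(2n/\zeta))$.
\end{corollary}

Here $\beta T$ bounds the expected number of people that one untreated person infects over the whole horizon. When it is polylogarithmic, the running time is quasi-polynomial for fixed $\eps$, even if the budgets cover a vanishing fraction of the positives.

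\textbf{Many communities.} The number of treatments made by \texttt{START} can vary widely, since it depends on a single threshold. Across separate communities this variation averages out.

\begin{corollary}\label{cor:comm}
Suppose that $\bV$ is split into communities with independent environments and no edges between them, each of size at most $\eps^2|\bP|/(5\ln(T/\zeta))$. Then the policy in Theorem~\ref{thm:main} can be modified, at polynomial cost and keeping its guarantees, so that with probability at least $1-\zeta$ every round has $|\bS_t|\le k_t+2\eps(|\bP|+\OPT)$.
\end{corollary}

\textbf{Budgets that hold with certainty.} Some assumption of this kind is needed. Take $g=0$, and let $\OPT_{\rm hard}$ be the optimum over policies that always satisfy $|\bS_t|\le k_t$. Note that $\OPT\le\OPT_{\rm hard}$.

\begin{proposition}\label{prop:hard}
Assume the Small Set Expansion Hypothesis \cite{RS10} and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\eps<1/4$ and $\xi>0$. No randomized polynomial-time algorithm outputs, with probability at least $2/3$, a polynomial-time policy that always satisfies $|\bS_t|\le k_t+\eps(|\bP|+\OPT_{\rm hard})$ and has $F_0\le n^{1-\xi}\OPT_{\rm hard}+1$. This holds even for $T=2$ and deterministic edges.
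\end{proposition}

\section{Conclusion and Discussion}

When support is renewable and budgets hold in expectation, adaptive treatment of infected people is a convex problem on every network. With $\eps$ extra coverage, a policy that matches the optimal adaptive one up to $\zeta$ can be run in polynomial time for each fixed $\eps$, including under fairness constraints.

These results are theoretical, and we report no experiments. The exponent in Theorem~\ref{thm:main} is far too large for direct use in the field. The model assumes fully effective treatment, prompt diagnosis and an accurate simulator. It also allows support to lapse, so it describes an intensive service offered in addition to standard care. Our proofs do not apply to treatment that can never be withdrawn. The main question left open is whether $(1+\eps)k_t$ expected treatments suffice for a polynomial-time approximation scheme when chains are long and budgets are a vanishing fraction of the infected population.

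\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Set
\[
\eps'=\frac\eps8,\qquad\eta=\frac{\eps'}{2r^2},\qquad R=\Big\lceil\frac2{\eta\eps'}\Big\rceil,\qquad
\xi=\frac{\zeta}{64r\lambda|\bJ|R},\qquad s_0=\frac{2\lambda|\bJ|}\xi.
\]

\paragraph{Estimating the loads.}
Consider any simulable process and any list of constraints as in Lemma~\ref{lem:free}. At stage $t(j)$, run $\textsc{Free}(\{j\},h,s_0)$ independently $K=\lceil\ln(4|\bJ|/\xi)/(2\xi^2)\rceil$ times. These calls read only $h_{t(j)}$. Let $\hat\mu_j$ be the fraction that return false. If together they process more than $2K(s_0M|\bJ|+(s_0rM)^2)/\xi$ points, abort and set $\hat\mu_j=0$.

By Lemma~\ref{lem:free}(c) and Markov's inequality, some item aborts with probability at most $\xi/2$. Together with Hoeffding's inequality, this gives
\begin{equation}\label{eq:est}
\Pr\big[\exists j:|\hat\mu_j-\mu_j|>\xi\big]\le\xi,\qquad\text{and hence}\qquad\E|\hat\mu_j-\mu_j|\le2\xi.
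\end{equation}

\paragraph{The solution.}
We define simulable processes $h^p$ and vectors $x^p\ge0$, with $x^p_j$ determined by $h^p_{t(j)}$. Start from $h^0=h$ and $x^0=0$. For $p=0,\dots,R-1$, apply the estimator to the process $h^p$ and the list
\[
\Gamma^p=\{\gamma\in\Gamma:x^p(\gamma)<1\}.
\]
Write $\mu^p$, $\phi^p$ and $\hat\mu^p$ for the resulting quantities. Update
\[
d^p_j=4r\hat\mu^p_j,\qquad x^{p+1}_j=\big(x^p_j+\eta(d^p_j-1)\big)^+,
\]
and let $h^{p+1}_t$ consist of $h^p_t$ and all $\hat\mu^p_j$ with $t(j)\le t$. The output is $x_j=\min\{1,\bar x_j/(1-\eps')^2\}$, where $\bar x=\frac1R\sum_{p=1}^Rx^p$.

Each $\hat\mu^p_j$ is computed from $h^p_{t(j)}$ and fresh randomness. So, given $h^p_t$, the estimates up to stage $t$ are independent of the future of $h^p$. One step of $h^{p+1}$ is therefore simulated by taking one step of $h^p$ and running the estimator for the items of the new stage. By induction, $x_j$ depends only on $h_{t(j)}$ and private randomness.

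Because of the abort rule, each level multiplies the worst-case simulation time by a fixed polynomial in $M,|\bJ|,T,\lambda,1/\eps$ and $1/\zeta$. (We may assume $r\le|\bJ|$.) Since $R=O(r^2/\eps^2)$, the time bound follows.

If $x^p_j\ge1$, then no constraint of $\Gamma^p$ contains $j$ in any continuation of $h^p_{t(j)}$, so $\hat\mu^p_j=0$. Hence we always have
\begin{equation}\label{eq:bounded}
x^p_j\le1+4r\eta\le5/4.
\end{equation}

\paragraph{Coverage.}
By \eqref{eq:est} and Lemma~\ref{lem:free}(b), the following holds with probability at least $1-2R\xi\ge1-\zeta$. For every $p$ and every $\gamma\in\Gamma^p$, we have $\hat\mu^p(\gamma)\ge1/2-r\xi\ge3/8$.

On this event, fix $\gamma\in\Gamma$. If $x^p(\gamma)<1$, then
\[
x^{p+1}(\gamma)\ge x^p(\gamma)+\eta(3r/2-r)=x^p(\gamma)+\eta r/2.
\]
Otherwise $x^{p+1}(\gamma)\ge1-\eta r$. By induction, $x^p(\gamma)\ge\min\{p\eta r/2,\,1-\eta r\}$. Averaging over $p$,
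\[
\bar x(\gamma)\ge\Big(1-\frac2{\eta rR}\Big)(1-\eta r)\ge(1-\eps')^2.
\]
So $x$ covers.

\paragraph{Cost.}
Let $\nu_p=4r\,\E\sum_{\gamma\in\Gamma^p}\phi^p_\gamma$ and $\Delta=16r\lambda|\bJ|\xi\le\zeta/4$. For any $Y_j\in[0,2]$ determined by $h^p_{t(j)}$, Lemma~\ref{lem:free}(a) and \eqref{eq:est} give
\begin{equation}\label{eq:dual}
\Big|\E\sum_jc_jd^p_jY_j-4r\,\E\sum_{\gamma\in\Gamma^p}\phi^p_\gamma\,Y(\gamma)\Big|\le\Delta.
\end{equation}

We first bound the values $\nu_p$. Let $x^*$ be an optimal solution. After averaging out its private randomness, $x^*_j$ is determined by $h_{t(j)}$. Taking $Y=x^*$ in \eqref{eq:dual} gives $\nu_p\le\E\sum_jc_jd^p_jx^*_j+\Delta$. The update satisfies $x^{p+1}_j\ge x^p_j+\eta(d^p_j-1)$, so \eqref{eq:bounded} implies $\sum_pd^p_j\le R+2/\eta\le(1+\eps')R$. Therefore
\begin{equation}\label{eq:nu}
\frac1R\sum_{p=0}^{R-1}\nu_p\le(1+\eps')\OPT_{\rm cov}+\Delta.
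\end{equation}

We next bound the cost in terms of the $\nu_p$. Every $w\ge0$ satisfies $((w-\eta)^+)^2+2\eta(w-\eta)^+\le w^2$. Taking $w=x^p_j+\eta d^p_j$ and using $d^p_j\le4r$, we get
\[
(x^{p+1}_j)^2+2\eta x^{p+1}_j\le(x^p_j)^2+2\eta\,d^p_j(x^p_j+2r\eta).
\]
Summing over $p$ yields $R\bar x_j\le\sum_{p=0}^{R-1}d^p_j(x^p_j+2r\eta)$.

Now apply \eqref{eq:dual} with $Y_j=x^p_j+2r\eta$, which is at most $2$ by \eqref{eq:bounded}. Every $\gamma\in\Gamma^p$ has $Y(\gamma)\le1+2r^2\eta=1+\eps'$. With \eqref{eq:nu}, we obtain
\[
\E\sum_jc_j\bar x_j\le\frac1R\sum_p\big((1+\eps')\nu_p+\Delta\big)\le(1+\eps')^2\OPT_{\rm cov}+3\Delta.
\]
Dividing by $(1-\eps')^2$ bounds the cost of $x$ by $(1+\eps)\OPT_{\rm cov}+4\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
We try each $b_0\in\{0,\sigma,\dots,\lceil n/\sigma\rceil\sigma\}$. Put $k'_t=\min\{k_t,|\bP|+b_0\}$, and define $m=T+g+1$ normalized loads $U_a(x)$, namely
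\[
\frac{\E x_t(\bV)}{k'_t+\sigma}\quad(1\le t\le T)\qquad\text{and}\qquad\frac{\E z^L_x(\bN_i)}{b_i+\sigma}\quad(0\le i\le g).
\]
Each is the mean of a variable in $[0,\Lambda]$, where $\Lambda=n/\sigma$.

\paragraph{One weighted objective.}
Given a probability vector $\omega$ on the loads, form a covering program with $T+1$ stages.
\begin{itemize}[leftmargin=*]
\item Each pair $(v,t)$ is an item of stage $t$ and cost $(\omega_t+\alpha/m)/(k'_t+\sigma)$.
\item Each $u\in\bN$ is an item of stage $T+1$ and cost $\sum_{i:u\in\bN_i}(\omega_{(i)}+\alpha/m)/(b_i+\sigma)$, where $\omega_{(i)}$ is the weight of group $i$.
\item Each chain with at most $L$ links gives a constraint, consisting of its links and its endpoint.
\end{itemize}
Thus $r=L+1$ and $M\le nL(nT)^L$. The costs lie in $[\alpha/(m(n+2)),\,2/\sigma]$. After we scale the least cost to $1$, the ratio $\lambda$ is polynomial.

Suppose that $b_0\ge\OPT$. The optimal policy has $\E|\bS_t|\le\E|\bI_{T+1}|\le|\bP|+b_0$, and so $\E|\bS_t|\le k'_t$. By \eqref{eq:relax}, its treatment and infection indicators cover. Their unscaled cost is at most $\sum_a(\omega_a+\alpha/m)=1+\alpha$.

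Apply Theorem~\ref{thm:cover} with accuracy $\alpha$ and additive parameter $\alpha\sigma/(4n)$. The resulting solution has unscaled cost at most $(1+\alpha)^2+\alpha/2$, and it fails to cover with probability at most $\alpha/(2\Lambda)$. Let $x$ be the plan given by its values on the pairs $(v,t)$. When the solution covers, $z^L_x(u)$ is at most the value of item $u$. Hence
\[
\langle\omega,U(x)\rangle\le(1+\alpha)^2+\alpha\le1+4\alpha.
\]

\paragraph{All objectives together.}
Run $D=\lceil\Lambda^2\ln m/\alpha^2\rceil$ iterations of exponential weights. In iteration $d$, construct the plan for $\omega^d$, and estimate its loads by a vector $\hat U^d$ using independent simulations. By Hoeffding's inequality, polynomially many simulations times $\log(2/\delta)$ make every estimate accurate to within $\alpha$, for all $b_0$ and $d$, with probability at least $1-\delta$. Assume that this happens.

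Accept $b_0$ if every coordinate of $\frac1D\sum_d\hat U^d$ is at most $1+6\alpha$. If $b_0\ge\OPT$, then $\langle\omega^d,\hat U^d\rangle\le1+5\alpha$ for all $d$, so $b_0$ is accepted by Theorem~\ref{thm:hedge}. The least accepted $b_0$ is therefore at most $\OPT+\sigma$. For that value, return the plan that privately picks one of the $D$ plans uniformly at random. All of its loads are at most $1+7\alpha$.

We make polynomially many uses of Theorem~\ref{thm:cover}, none nested in another. Each has base $(nT(g+1)/\sigma)^{O(L)}$ and exponent $O(L^2/\alpha^2)$, which gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that Lemma~\ref{lem:plan} succeeds. Treating $\bP$ in every round allows no new infections. So Lemmas~\ref{lem:round} and~\ref{lem:plan} give, for $0\le i\le g$,
\[
F_i(\pi)\le(1-7\kappa)(1+7\kappa)(b_i+\sigma)\le b_i+\sigma.
\]
Since $b_0\le\OPT+\sigma$ and $2\sigma\le\zeta$, the bounds on infections follow.

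Let $B=|\bP|+\OPT\ge1$ and $k'_t=\min\{k_t,|\bP|+b_0\}$. As $\sigma\le\kappa\le1/30$, we have $k'_t\le1.04B$ and $|\bP|+b_0+\sigma\le1.07B$. We also have $(1+7\kappa)/(1-\kappa)\le1+9\kappa\le1.3$. By the same two lemmas, the expected number of people that the threshold rule treats in round $t$ is at most
\[
(1+9\kappa)\big(k'_t+\sigma+\kappa(|\bP|+b_0+\sigma)\big)\le k_t+9.4\kappa B+2.7\kappa B.
\]
Line 3 adds at most $7\kappa B$. The total is at most $k_t+20\kappa B\le k_t+\eps B$. The running time is that of Lemma~\ref{lem:plan}, with $L^3/\kappa^2=O(\eps^{-5}\log^3(2/\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:short}]
Apply Lemma~\ref{lem:plan} with $\alpha=\eps/30$ and $\sigma=\min\{\alpha,\zeta/8\}$, and round with decay $0$. We have $z^T_x=z^L_x$ unless a chain with more than $L$ links exists. So $\E z^T_x(\bN_i)\le\E z^L_x(\bN_i)+\zeta/2$, and Lemma~\ref{lem:round} gives the three bounds.

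In the SI model, a chain with more than $L$ links has a prefix with exactly $\ell=L+1$ links. The expected number of such prefixes is at most $n\binom T\ell\beta^\ell\le n(e\beta T/\ell)^\ell$. This is at most $\zeta/(2n)$ once $\ell\ge2e\beta T+\log_2(2n^2/\zeta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Run an independent copy of the constructed policy for each community. Give that copy the real history of its own community and private simulations of the others, and apply its decisions only to its own community. Each community then evolves with the same law as under the original policy, so all expectations are unchanged. Different communities are now independent.

Let $n_0$ be the largest community size and $B=|\bP|+\OPT$. Then $|\bS_t|$ is a sum of independent variables in $[0,n_0]$, with mean at most $\E|\bI_{T+1}|\le B+\zeta\le2B$. By Bernstein's inequality, it exceeds its mean by $\eps B$ with probability at most $\exp(-\eps^2B/(5n_0))\le\zeta/T$. A union bound over the rounds completes the proof.
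\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We use \cite[Lemma 9]{Man17}. Under the Small Set Expansion Hypothesis, for every $\eta>0$ it is NP-hard to decide whether a bipartite graph with sides $\mathbf X,\mathbf Y$ of size $m$ contains $K_{(1/2-\eta)m,(1/2-\eta)m}$ or contains no $K_{\eta m,\eta m}$. Choose $\eta$ so that $1/2+\eta+2\eps\le1-\eta$.

Let $\bP=\mathbf X$ and $\bN=\mathbf Y\cup\mathbf Z$, where $|\mathbf Z|=m^C$ for an integer $C>2/\xi$. Let $\cH_1$ consist of the \emph{non-edges} of the graph, directed from $\mathbf X$ to $\mathbf Y$. Let $\cH_2$ contain all edges from $\mathbf Y$ to $\mathbf Z$. Set $k_1=k_2=(1/2+\eta)m$.

Suppose that the large biclique exists. Treat the members of $\mathbf X$ outside it in round 1. Then at most $k_2$ members of $\mathbf Y$ become infected, and we can treat them all in round 2. So $\OPT_{\rm hard}\le m$. A policy as in the statement therefore treats at most $(1-\eta)m$ people per round, and has $F_0<|\mathbf Z|/3$ for large $m$. With probability at least $2/3$, a run of it leaves $\mathbf Z$ uninfected.

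In any such run, at least $\eta m$ members of $\mathbf X$ are untreated in round 1. Every infected member of $\mathbf Y$ is treated in round 2, so at least $\eta m$ members of $\mathbf Y$ are uninfected. These two sets form a biclique. We thus find a $K_{\eta m,\eta m}$ with probability at least $4/9$ in the first case, while none exists in the second. This would place $\mathsf{NP}$ in $\mathsf{BPP}$.
\end{proof}

\end{document}
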